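\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Approximating the volume radius of a symmetric polytope\\ with polylogarithmically many linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Cousins, Lee and Yang showed that a centrally symmetric polytope with $m$ constraints in $\R^n$ can be rounded by solving logarithmically many linear systems. We give a randomized algorithm that estimates its volume within a factor $e^{\eps n}$ from $\poly(\eps^{-1}\log m)$ such systems and one determinant. For constant $\eps$ the running time is $\tilde O(\nnz(A)+n^\omega)$, where $A$ is the constraint matrix. With $\poly(\eps^{-1}\log m)$ dense matrix operations, we also generate a point of the polytope whose law has relative entropy at most $\eps n$ with respect to the uniform distribution.
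\end{abstract}

\section{Introduction}

Let $P=\{x\in\R^n:|a_i^\top x|\le1,\ i\in[m]\}$ be a centrally symmetric polytope, where the matrix $A$ with rows $a_i^\top$ has rank $n$. The John ellipsoid of $P$ is the largest ellipsoid inside it. A main reason for computing this ellipsoid is to prepare $P$ for sampling and volume estimation.

The preparation is now much cheaper than the tasks that follow it. The fixed point iteration of \cite{ccly} finds a constant factor approximation of the John ellipsoid by solving $O(\log m)$ linear systems, while the random walks that come next are run for a number of steps polynomial in $n$.

The ellipsoid cannot replace these walks, even if we only want the \emph{volume radius}, which is $\vol(P)^{1/n}$ up to normalization. When the John ellipsoid is the unit ball, $\vol(P)^{1/n}$ lies between $\Omega(1/\sqrt{\log(1+m/n)})$ and $2$ \cite{cp88,ball}. Both bounds are attained up to constants for $m\le2^n$. We ask whether the volume radius can be found to any constant accuracy at roughly the cost of the ellipsoid.

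\subsection{Our Contribution}

We show that it can. We count arithmetic operations on real numbers and assume access to standard Gaussians. The notation $\tilde O$ hides powers of $\log(m/\eps)$, and $\omega$ is any achievable exponent of matrix multiplication.

\begin{theorem}[Volume]\label{thm:one}
Let $P=\{x:\|Ax\|_\infty\le1\}$ with $A\in\R^{m\times n}$ of rank $n$, and let $\eps\in(0,1)$. A randomized algorithm (Algorithm \ref{alg:vol}) returns an ellipsoid $Q$ and a number such that, with probability at least $9/10$, we have $Q\subseteq P\subseteq\sqrt{3n}\,Q$ and the number is within a factor $e^{\eps n}$ of $\vol(P)/\vol(Q)$. It solves $\tilde O(\eps^{-12})$ linear systems $A^\top WAx=b$ with $W$ positive diagonal, and uses $\tilde O(\eps^{-12}\nnz(A))$ further operations.

Consequently $\vol(P)$ can be estimated within a factor $e^{\eps n}$, with probability at least $4/5$, in time $\tilde O(\eps^{-12}(\nnz(A)+n^\omega))$.
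\end{theorem}

\begin{theorem}[Sampling]\label{thm:two}
For the same input, a randomized algorithm (Algorithm \ref{alg:sample}) returns a point $Z\in P$ with
\[
\mathrm{KL}\big(\mathrm{law}(Z)\,\|\,\mathrm{Unif}(P)\big)\le\eps n
\]
in expected time $mn^{\omega-1}\cdot\poly(\eps^{-1}\log m)$.
\end{theorem}

Theorem \ref{thm:two} implies that $Z$ falls in a set of relative volume $e^{-cn}$ with probability at most $(\eps+1/n)/c$. So $Z$ reproduces any given statistic that concentrates exponentially under the uniform distribution.

Linear algebra parallelizes \cite{csanky}. Hence both algorithms run with polynomial work in expected depth $\poly(\eps^{-1}\log m)$. Some assumption such as symmetry is needed for this. For a general polytope, any multiplicative estimate of the volume decides strict feasibility of a linear program, which is $\mathsf P$-hard.

Theorem \ref{thm:one} also benefits from special solvers. For example, take the polytope of $1$-Lipschitz functions on a connected unweighted graph that vanish at a fixed vertex. Its systems are Laplacian. With \cite{st} for the systems and \cite{heb} for the determinant, its volume radius can be approximated within $1+\eps$ in nearly linear time for constant $\eps$.

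These are guarantees per dimension. We do not estimate the volume itself within $1+\eps$, and we do not sample in total variation. We have not tried to optimize the exponents.

\paragraph{The idea.}
Gaussian steps alternating with projections onto $P$ would reach entropy $\log\vol(P)-\eps n$ in a number of steps independent of $n$. But projecting onto $P$ is a general quadratic program. We replace it by a \emph{cut or cover} routine. The routine either finds a halfspace containing $P$ that is far from the current point, or finds a few short vectors such that every violated constraint has a large inner product with one of them. In the second case we leave the violations in place.

Short vectors carry little information, so the choice of which constraints to violate adds little entropy. What could add much entropy is violating the \emph{same} constraint again and again. We prevent this by doubling the John weight of each covered constraint. The total weight barely grows, so each constraint is covered in only $O(\log m)$ rounds. Convexity then shows that, on average over the rounds, the walk sees the correct volume.

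\subsection{Related Works}

Randomized polynomial time volume estimation begins with \cite{dfk}. For general convex bodies, $\tilde O(n^3)$ membership queries now give constant relative error, by Gaussian cooling \cite{cv} and the rounding algorithm of \cite{lpst}. For polytopes, \cite{lv} estimates the volume in $\tilde O(mn^{2/3})$ steps of a Riemannian walk. See \cite{cdwy,gsty} for other samplers. These works aim at much higher accuracy than ours. To our knowledge, no earlier algorithm achieves even a factor $C^n$ for all symmetric polytopes with polylogarithmically many linear systems, or in polylogarithmic depth with polynomial work.

Exponential factors have mostly been studied for deterministic algorithms. The formula of \cite{br} loses a factor exponential in the number of equations of a polytope in standard form. The recent method of \cite{tandon} approximates the volume radius within $O(1+\sqrt{\log(1+m/n)/k})$ in time $n^{O(k)}$ times a polynomial. Faster algorithms for the John ellipsoid itself appear in \cite{wy,li}.

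We borrow several tools. Our outer loop is a coarse form of Gaussian cooling \cite{cv}. Projected Langevin dynamics was analyzed in \cite{bel}, and our entropy lower bounds follow the convex optimization analysis of \cite{dmm}. The cut or cover routine is a simple width-independent packing algorithm in the spirit of \cite{alo,jlt}. Doubling the weights of violated constraints goes back to Clarkson \cite{clarkson}, and Appendix \ref{sec:runtime} uses the gradient truncation of \cite{ao}. The new parts are the entropy bound for covered violations (Lemma \ref{lem:upper}), its use together with reweighting of the metric, and the concentration argument that makes the sample feasible (Lemmas \ref{lem:lip} and \ref{lem:feas}).

\subsubsection{Relation with \cite{ccly}}

We start from the weights computed in \cite{ccly} and use the same cost model. We also follow the plan of their analysis. Each weight changes multiplicatively inside a polynomial range, so a telescoping argument bounds the average violation of each constraint separately, and convexity turns this into a statement about the polytope. In \cite{ccly} the convex function is the logarithm of a normalized leverage score. Here we use the concavity of the logarithm of Gaussian measure as a function of the slab widths.

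\section{Problem Formulation}\label{sec:problem}

We assume that $A$ has no zero row, that $m\ge2$, and that $1/\eps\ge10$ is an integer. We prove error bounds $O(\eps n)$, and the theorems follow by rescaling $\eps$. Let
\[
L=\lceil C_0\log(m/\eps)\rceil
\]
for a large absolute constant $C_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. A quantity is \emph{negligible} if it is at most $(mL/\eps)^{O(1)}e^{-\Omega(L)}$. For large $C_0$ this is below any fixed power of $\eps/(mL)$. We write $\|x\|_M^2=x^\top Mx$, and $h(X)$ for differential entropy.

For $w\in\R^m_{\ge0}$ let $M(w)=A^\top\diag(w)A$. By \cite{ccly}, we can find $v\ge0$ with $\sum_iv_i=n$ and $a_i^\top M(v)^{-1}a_i\le2$ for all $i$. This takes $O(\log m)$ linear systems with success probability $0.99$, or deterministic time $O(mn^{\omega-1}\log m)$. Fix such a $v$, and put
\[
w^{(0)}=2v+\tfrac nm\mathbf 1,\qquad M_0=M(w^{(0)}),\qquad Q=\{x:\|x\|_{M_0}\le1\}.
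\]
Then $\sum_iw_i^{(0)}=3n$ and $Q\subseteq P\subseteq\sqrt{3n}\,Q$.

\begin{definition}
A weight vector $w$ is \emph{admissible} if $w\ge w^{(0)}$ and $\sum_iw_i\le4n$.
\end{definition}

For admissible $w$ and $M=M(w)$ we have
\begin{equation}\label{eq:adm}
M\succeq M_0,\qquad a_i^\top M^{-1}a_i\le1,\qquad P\subseteq\mathcal B_w:=\{x:\|x\|_M\le2\sqrt n\}.
\end{equation}
We write $\tilde a_i=M^{-1/2}a_i$, so $\|\tilde a_i\|_2\le1$. A sample from $N(0,M^{-1})$ costs one linear system, since we may take $M^{-1}A^\top\diag(w)^{1/2}g$ with $g\sim N(0,I_m)$.

Let $q(x)=\frac12\|x\|_{M_0}^2$. For $b\in\R^m_{>0}$ let $P(b)=\{x:|a_i^\top x|\le b_i\ \forall i\}$, and for $t\ge0$ define
\[
F_t(b)=\log\int_{P(b)}e^{-tq(x)}\,dx,\qquad f(t)=F_t(\mathbf 1).
\]
We want $f(0)=\log\vol(P)$. The function $F_t$ is nondecreasing in $b$, and it is concave by Pr\'ekopa's theorem on marginals of log-concave functions \cite{prekopa}. A change of variables gives
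\begin{equation}\label{eq:dilate}
F_t((1+s)\mathbf 1)\le f(t)+sn\qquad(s\ge0).
\end{equation}

Let $\delta=\eps^2/L$, and consider the grid $t_j=j\eps$ for $1\le j\le L/\eps$.

\begin{definition}\label{def:slope}
A number $u_j\in[0,2n]$ is an \emph{approximate slope} at $t_j$ if, for each grid point $t'$ adjacent to $t_j$,
\[
f(t')\ge f(t_j)-(t'-t_j)u_j-O(\delta n).
\]
\end{definition}

\begin{lemma}[Approximate slopes give the volume]\label{lem:slope}
If $u_j$ is an approximate slope at $t_j$ for all $j$, then
\[
\Big|\log\vol(P)-\Big(\frac n2\log\frac{2\pi}L-\frac12\log\det M_0+\eps\sum_ju_j\Big)\Big|=O(\eps n).
\]
\end{lemma}
\begin{proof}
By definition, $\eps u_{j+1}-O(\delta n)\le f(t_j)-f(t_{j+1})\le\eps u_j+O(\delta n)$. Summing over $j$ gives $f(\eps)-f(L)=\eps\sum_ju_j\pm O(\eps n)$. Since $q\le2n$ on $P$, we have $0\le f(0)-f(\eps)\le2\eps n$. Finally, by \eqref{eq:adm}, a sample from $N(0,(LM_0)^{-1})$ leaves $P$ with probability at most $2me^{-L/2}$. So $f(L)$ equals $\frac n2\log\frac{2\pi}L-\frac12\log\det M_0$ up to a negligible error.
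\end{proof}

\section{Main Algorithm}

This section presents Algorithm \ref{alg:vol} and proves Theorem \ref{thm:one}. The parameters are
\[
\tau=\frac{\delta^2}L,\qquad N=\Big\lceil\frac1{\tau\delta}\Big\rceil,\qquad R=\big\lceil L^3\eps^{-5/2}\big\rceil,\qquad\gamma=\frac1{L^7R},\qquad B=\sqrt{L/\eps}.
\]
The following lemma, proved in Appendix \ref{sec:cut}, is our substitute for projection.

\begin{lemma}[Cut or cover]\label{lem:cut}
Let $w$ be admissible, $M=M(w)$ and $x\in\R^n$. With an expected $O(L^4)$ linear systems in $M$ and products with $A$ and $A^\top$, we can find one of the following.
\begin{itemize}
\item A \emph{cut}: a halfspace containing $P$ whose squared $M$-distance from $x$ is at least $\delta^2\gamma n/2$.
\item A \emph{cover}: a list $\mathcal Z$ of $O(L^3)$ vectors with $\sum_{z\in\mathcal Z}\|z\|_M^2\le L^6\gamma n$, such that whenever $|a_i^\top x|>1+\delta$, some $z\in\mathcal Z$ has $|a_i^\top z|\ge1$.
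\end{itemize}
\end{lemma}

Define $\textsc{Repair}_w(x)$ as follows, with all projections taken in the $M$-norm. First project $x$ onto $\mathcal B_w$, which is a rescaling. As long as Lemma \ref{lem:cut} returns a cut, project onto that halfspace. When it returns a cover $\mathcal Z$, output the current point $x'$ and $\mathcal Z$. Every projection is onto a convex set that contains $P$, and hence $0$. Therefore
\begin{equation}\label{eq:fejer}
x'\in\mathcal B_w,\qquad\|x'-y\|_M\le\|x-y\|_M\quad\text{for all }y\in P.
\end{equation}
Moreover, each cut lowers the squared norm of the point by at least $\delta^2\gamma n/2$, so the procedure terminates.

\begin{algorithm}[t]
\caption{Volume of a symmetric polytope}\label{alg:vol}
\KwIn{$A\in\R^{m\times n}$ of rank $n$, accuracy $\eps$.}
Compute $w^{(0)}$ as in Section \ref{sec:problem}\;
\For{$j=1,\dots,L/\eps$}{
 $t=j\eps$, $w=w^{(0)}$\;
 \For{$r=1,\dots,R$}{
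  $M=M(w)$, $X_0=0$\;
  \For{$k=1,\dots,N$}{
   $(Y_k,\mathcal Z_k)=\textsc{Repair}_w(X_{k-1}-\tau tM^{-1}M_0X_{k-1})$\;
   $X_k=Y_k+\xi_k$, where $\xi_k\sim N(0,2\tau M^{-1})$\;
  }
  Pick $k\in[N]$ uniformly, and set $(X,Y,\mathcal Z)=(X_k,Y_k,\mathcal Z_k)$\;
  $q_r=q(Y)$, $T_r=\{i:|a_i^\top z|\ge1/2\text{ for some }z\in\mathcal Z\}$\;
  Double $w_i$ for every $i\in T_r$\;
 }
 $u_j=\frac1R\sum_rq_r$\;
}
\Return $w^{(0)}$ and $\Theta=(2\pi/L)^{n/2}\exp(\eps\sum_ju_j)$\;
\end{algorithm}

The weights in Algorithm \ref{alg:vol} stay admissible. Indeed, round $r$ adds
\[
\sum_{i\in T_r}w_i\le4\sum_{z\in\mathcal Z}\sum_iw_i(a_i^\top z)^2=4\sum_{z\in\mathcal Z}\|z\|_M^2\le4L^6\gamma n\le n/R
\]
to their sum.

\begin{theorem}[Main Result]\label{thm:main}
Given $w^{(0)}$ as in Section \ref{sec:problem}, except with negligible probability,
\[
\big|\log\big(\Theta/\sqrt{\det M_0}\big)-\log\vol(P)\big|=O(\eps n).
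\]
\end{theorem}

Since $\vol(Q)\sqrt{\det M_0}$ is the volume of the unit ball, $\Theta$ gives an estimate of $\vol(P)/\vol(Q)$. We first bound the cost.

\begin{theorem}[Performance of Algorithm \ref{alg:vol}]\label{thm:perf}
Algorithm \ref{alg:vol} uses an expected $\tilde O(\eps^{-12})$ linear systems and products with $A$ and $A^\top$. Together with an estimate of $\log\det M_0$ to within $O(\eps n)$, it can be implemented in expected time $\tilde O(\eps^{-12}(\nnz(A)+n^\omega))$, with additional failure probability at most $0.05$.
\end{theorem}
\begin{proof}
Consider one round. The map $I-\tau tM^{-1}M_0$ does not increase the $M$-norm, and each $\xi_k$ raises the expected squared norm by $2\tau n$. So the expected number of cuts is at most $4\tau N/(\delta^2\gamma)=O(\delta^{-3}\gamma^{-1})=\tilde O(\eps^{-17/2})$. There are $N=\tilde O(\eps^{-6})$ covers. The total number of rounds is $RL/\eps=\tilde O(\eps^{-7/2})$. This proves the first claim.

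For each $M$, a sparse subspace embedding \cite{nn} gives a preconditioner in time $\tilde O(\nnz(A)+n^\omega)$. Each system is then solved to relative error $e^{-CL}$ in the $M$-norm in time $\tilde O(\nnz(A)+n^2)$, for any constant $C$. An embedding with distortion $1\pm\eps$ gives $\log\det M_0$ within $O(\eps n)$ in time $\tilde O(\eps^{-2}(\nnz(A)+n^\omega))$.

We give the proofs for exact solves, but this precision suffices. In Lemma \ref{lem:cut}, errors are amplified by at most $2^{O(L)}$, and the thresholds can absorb a negligible change. In the walk, define $X_k$ as $Y_k$ plus the exact Gaussian, and regard the error in computing it as part of the next step. Each step of the recursion in Lemma \ref{lem:lower} then gains a negligible additive term, and nothing else changes.
\end{proof}

Theorem \ref{thm:one} follows from these two theorems, by stopping the algorithm at $100$ times the bound on its expected cost.

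We now turn to Theorem \ref{thm:main}. The next two lemmas concern a single round, conditioned on everything before it, so that $t$ and $w$ are fixed.

\begin{lemma}[The walk has enough entropy]\label{lem:lower}
We have $h(X)-t\E q(X)\ge f(t)-O(\delta n)$.
\end{lemma}
\begin{proof}
Let $\nu$ have density proportional to $e^{-tq}$ on $P$, so that $h(\nu)-t\E_\nu q=f(t)$. By convexity of $q$ and $M_0M^{-1}M_0\preceq M_0$,
\[
\|x-\tau tM^{-1}M_0x-y\|_M^2\le\|x-y\|_M^2-2\tau t\big(q(x)-q(y)\big)+2\tau^2t^2q(x).
\]
Let $\mathcal W_M$ be the quadratic Wasserstein distance for the $M$-norm. Apply the inequality to an optimal coupling of $X_{k-1}$ and $\nu$. Then use \eqref{eq:fejer} for the repair and Lemma \ref{lem:heat} for the Gaussian step. We get
\[
\mathcal W_M^2(X_k,\nu)\le\mathcal W_M^2(X_{k-1},\nu)+2\tau\big(h(X_k)-t\E q(X_{k-1})-f(t)\big)+2\tau^2t^2\E q(X_{k-1}).
\]
We have $\mathcal W_M^2(X_0,\nu)\le4n$ and $\E q(X_k)\le2n+\tau n\le3n$. Sum over $k$ and divide by $2\tau N$:
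\[
\frac1N\sum_{k=1}^N\big(h(X_k)-t\E q(X_k)\big)\ge f(t)-n\Big(\frac2{\tau N}+\frac{3t}N+3\tau t^2\Big).
\]
The error is $O(\delta n)$ because $t\le L$. The law of $X$ is the average of the laws of the $X_k$, and entropy is concave.
\end{proof}

The point $X$ need not lie in $P$, so its entropy could be too large. The key observation is that the excess is controlled by the probabilities with which \emph{individual} constraints are covered.

\begin{lemma}[Covered violations]\label{lem:upper}
Let $\pi_i=\Pr[i\in T_r]$ and $b_i=1+3\delta+B\pi_i$. For every $t'\ge\eps$,
\[
h(X)-t'\E q(X)\le F_{t'}(b)+O(\delta n).
\]
\end{lemma}
\begin{proof}
Pad $\mathcal Z$ with zero vectors to a fixed length $O(L^3)$. For the analysis only, add an independent $N(0,(LM_0)^{-1})$ vector to each member, and call the result $\tilde{\mathcal Z}$. Mutual information is at most the average relative entropy to any fixed law. Taking the law of the added noise gives
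\[
I(X;\tilde{\mathcal Z})\le I(\mathcal Z;\tilde{\mathcal Z})\le\frac L2\E\sum_{z\in\mathcal Z}\|z\|_{M_0}^2\le L^7\gamma n\le\delta n.
\]

Let $\mathcal E$ be the event that $\|A(X-Y)\|_\infty\le\delta$ and that every added vector $g$ has $\|Ag\|_\infty\le1/4$. By \eqref{eq:adm}, the entries involved are Gaussians of variance at most $2\delta^2/L$ and $1/L$ respectively. So $\mathcal E$ fails with negligible probability. Define
\[
\tilde T=\{i:|a_i^\top z|\ge3/4\text{ for some }z\in\tilde{\mathcal Z}\}\ \text{ on }\mathcal E,\qquad\tilde T=[m]\ \text{ otherwise}.
\]
This is a function of $\tilde{\mathcal Z}$ and the indicator of $\mathcal E$, whose Shannon entropy is negligible. Hence $I(X;\tilde T)\le2\delta n$.

On $\mathcal E$, the set $\tilde T$ is contained in $T_r$, and it contains every $i$ with $|a_i^\top Y|>1+\delta$. Therefore $\Pr[i\in\tilde T]\le\pi_i+\delta/B$, and we always have
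\[
X\in C(\tilde T):=\{x:|a_i^\top x|\le1+2\delta\text{ for all }i\notin\tilde T\}.
\]
Write $h(X)=I(X;\tilde T)+h(X\mid\tilde T)$, and apply Gibbs' inequality \eqref{eq:gibbs} given each value of $\tilde T$:
\[
h(X)-t'\E q(X)\le2\delta n+\E\log\int_{C(\tilde T)}e^{-t'q}.
\]

Next we put the missing constraints back, with width $B$. Under $N(0,(t'M_0)^{-1})$, each slab $\{|a_i^\top x|\le B\}$ has measure at least $1-2e^{-L/2}$. By \v{S}id\'ak's inequality (Lemma \ref{lem:sidak}), intersecting $C(\tilde T)$ with the slabs for $i\in\tilde T$ keeps a fraction at least $1-2me^{-L/2}$ of its measure. Hence
\[
\log\int_{C(\tilde T)}e^{-t'q}\le F_{t'}(\tilde b)+\delta,\qquad\text{where }\tilde b_i=1+2\delta+B\cdot\mathbf 1[i\in\tilde T].
\]
Since $\E\tilde b\le b$, Jensen's inequality gives $\E F_{t'}(\tilde b)\le F_{t'}(b)$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tele}
Fix $j$, and let $\pi_i^{(r)}$ be the probability that $i\in T_r$ given the earlier rounds. Except with negligible probability, $\sum_{r=1}^R\pi_i^{(r)}\le4L$ for all $i$.
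\end{lemma}
\begin{proof}
The weight $w_i$ starts at $n/m$ or more and never exceeds $4n$. So $\sum_r\mathbf 1[i\in T_r]\le\log_2(4m)\le L$. An indicator $\chi$ with mean $\pi$ satisfies $\E e^{-\chi}\le e^{-\pi/2}$. Therefore $\exp\sum_r(\pi_i^{(r)}/2-\mathbf 1[i\in T_r])$ has expectation at most $1$, and it exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $j$ and let $t=t_j$. Let $\bar h$, $\bar u$ and $\bar b$ be the averages over the $R$ rounds of $h(X)$, $\E q(X)$ and $b$, each computed conditionally on the earlier rounds. Outside the negligible event of Lemma \ref{lem:tele}, we have $\bar b_i\le1+3\delta+4BL/R\le1+7\delta$ for all $i$. Lemmas \ref{lem:lower} and \ref{lem:upper}, concavity of $F_{t'}$ and \eqref{eq:dilate} give
\[
\bar h-t\bar u\ge f(t)-O(\delta n),\qquad\bar h-t'\bar u\le F_{t'}(\bar b)+O(\delta n)\le f(t')+O(\delta n)
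\]
for every $t'\ge\eps$. Subtracting eliminates the unknown entropy:
\[
f(t')\ge f(t)-(t'-t)\bar u-O(\delta n).
\]

In each round $q_r\in[0,2n]$ and $|\E q(X)-\E q(Y)|\le\tau n$. By Azuma's inequality, except with negligible probability,
\[
|u_j-\bar u|\le\tau n+2n\sqrt{L/R}=O(\eps n/L).
\]
When $|t'-t|=\eps$, replacing $\bar u$ by $u_j$ therefore costs $O(\delta n)$. So $u_j$ is an approximate slope. A union bound over $j$ and Lemma \ref{lem:slope} finish the proof.
\end{proof}

Algorithm \ref{alg:vol} need not produce a point of $P$. Doing so takes a further idea, which we present in Appendix \ref{sec:sample}.

\appendix
\section{Preliminaries}

\subsection{Entropy}
If $X$ takes values in $C$, nonnegativity of relative entropy gives Gibbs' inequality
\begin{equation}\label{eq:gibbs}
h(X)-t\E q(X)\le\log\int_Ce^{-tq}.
\end{equation}
The next lemma is stated in \cite{dmm} for $M=I$. The general case is a linear change of variables.

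\begin{lemma}[Lemma 5 of \cite{dmm}]\label{lem:heat}
Let $Y$ and $\nu$ have finite second moments, let $h(\nu)$ be finite, and let $\xi\sim N(0,sM^{-1})$ be independent of $Y$. Then
\[
\mathcal W_M^2(Y+\xi,\nu)\le\mathcal W_M^2(Y,\nu)+s\big(h(Y+\xi)-h(\nu)\big).
\]
\end{lemma}

\subsection{Gaussian Inequalities}
A $\kappa$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2\kappa^2)}$. We also need the following.

\begin{lemma}[\cite{sidak}]\label{lem:sidak}
Let $\mu$ be a centered Gaussian measure, $C$ a finite intersection of symmetric slabs, and $C'$ a symmetric slab. Then $\mu(C\cap C')\ge\mu(C)\mu(C')$.
\end{lemma}

\subsection{Trace Powers}
Epstein \cite{epstein} proved that, for a fixed matrix $V$ and an integer $p\ge1$, the function $X\mapsto\Tr(V^\top X^{1/p}V)^p$ is concave on positive semidefinite matrices. The tangent inequality at $X=\diag(\lambda)^p$ reads as follows.

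\begin{lemma}\label{lem:trace}
Let $S(\lambda)=\sum_i\lambda_iv_iv_i^\top$. For $\lambda,\lambda'>0$,
\[
\Tr S(\lambda')^p\le\Tr S(\lambda)^p+\sum_i\lambda_i\big((\lambda_i'/\lambda_i)^p-1\big)\,v_i^\top S(\lambda)^{p-1}v_i.
\]
\end{lemma}

\section{Proof of Lemma \ref{lem:cut}}\label{sec:cut}

\begin{proof}
Let $V=\{i:|a_i^\top x|>1+\delta\}$ and $p=2L+1$. Start with an empty list $\mathcal Z$, with $\lambda_i=\gamma/(2m)$ on $V$ and $\lambda_i=0$ elsewhere, and call every $i\in V$ active. While some index is active and $\|\lambda\|_1<\gamma n$, do the following.
\begin{enumerate}
\item Draw $L$ independent vectors $z=(M^{-1}A^\top\diag(\lambda)A)^Lg$ with $g\sim N(0,M^{-1})$, and add them to $\mathcal Z$.
\item Deactivate each $i$ for which one of them has $|a_i^\top z|\ge1$.
\item Multiply $\lambda_i$ by $1+1/p$ for each $i$ that is still active.
\end{enumerate}
An active index has been multiplied in every iteration. So there are $O(p\log(2mn))=O(L^2)$ iterations, which use $O(L^4)$ linear systems. Throughout, $\|\lambda\|_1\le2\gamma n$.

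Put $S=\sum_i\lambda_i\tilde a_i\tilde a_i^\top$. Given the past, $a_i^\top z$ is a centered Gaussian with variance $\tilde a_i^\top S^{p-1}\tilde a_i$. If this exceeds $1$, then $i$ stays active with probability at most $0.7^L$. So, except with negligible probability, step 3 only changes indices with $\tilde a_i^\top S^{p-1}\tilde a_i\le1$. By Lemma \ref{lem:trace}, the increase of $\Tr S^p$ is then at most $(e-1)p$ times the increase of $\|\lambda\|_1$. Initially $\Tr S^p\le\Tr S\le\|\lambda\|_1\le1$. Hence at all times
\[
\Tr S^p\le2p\|\lambda\|_1\le4p\gamma n,\qquad\|S\|\le(4pn)^{1/p}\le2.
\]

Suppose that the loop ends with $\|\lambda\|_1\ge\gamma n$. Let $c=\sum_i\lambda_i\,\mathrm{sign}(a_i^\top x)\,a_i$. The halfspace $\{y:c^\top y\le\|\lambda\|_1\}$ contains $P$, while $c^\top x\ge(1+\delta)\|\lambda\|_1$. By Cauchy--Schwarz, $\|c\|_{M^{-1}}^2\le\|S\|\,\|\lambda\|_1\le2\|\lambda\|_1$. So the squared distance from $x$ to the halfspace is at least $\delta^2\|\lambda\|_1/2$, and we have a cut.

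Otherwise every $i\in V$ was deactivated by some $z\in\mathcal Z$. Given the past, each $z$ has
\[
\E\|z\|_M^2=\Tr S^{p-1}\le\Tr S+\Tr S^p=O(L\gamma n).
\]
A positive semidefinite quadratic form in Gaussians exceeds $L$ times its mean with probability $e^{-\Omega(L)}$. So, except with negligible probability, $\sum_z\|z\|_M^2=O(L^5\gamma n)\le L^6\gamma n$, and we have a cover.

In both cases the required inequality can be checked directly. If the check fails, we start again.
\end{proof}

\section{Sampling from a Symmetric Polytope}\label{sec:sample}

We now prove Theorem \ref{thm:two}. The plan is to average a short stretch of a walk in which each constraint is violated only rarely. This needs the violations to be bounded. Symmetry provides the bound if the walk is an odd Lipschitz function of its noise, so we must choose the weights independently of that noise. We therefore replace covers by a smooth quantity $s_i$ that concentrates well enough to be predicted from an independent run.

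In this appendix the parameters are
\[
\alpha=\eps/L,\qquad B=\sqrt{L/\eps},\qquad R=\lceil BL/\eps\rceil,\qquad D=(L/\eps)^5,
\]
\[
N=(RD)^2L/\eps^4,\qquad\tau=1/(\eps N),\qquad K=\alpha/(40\tau)\ge1.
\]
For admissible $w$, for $x\in\R^n$ and for $\lambda\in\R_{>0}^m$, define
\[
c_i(x)=(a_i^\top x)^2+\eps,\qquad S(\lambda)=\frac1K\sum_i\lambda_i\tilde a_i\tilde a_i^\top,\qquad\Phi(\lambda)=\|\lambda\|_1+\frac K{2L}\Tr S(\lambda)^{2L},
\]
\begin{equation}\label{eq:U}
U_w(x)=\max_{\lambda>0}\Big\{\frac1{1-\alpha}\sum_ic_i(x)\lambda_i^{1-\alpha}-\Phi(\lambda)\Big\}.
\end{equation}
The objective has a negative definite Hessian in $\lambda$, and $c_i>0$. So it has a unique maximizer $\lambda(x)>0$, which is smooth in $x$ and satisfies
\begin{equation}\label{eq:opt}
c_i\lambda_i^{-\alpha}=\partial_i\Phi(\lambda)=1+\tilde a_i^\top S^{2L-1}\tilde a_i.
\end{equation}
The function $U_w$ is even, convex and nonnegative. Put
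\[
s_i(x)=\|S(\lambda(x))^L\tilde a_i\|_2,\qquad G_w(x)=x-\tau M^{-1}\nabla U_w(x).
\]

Divide the steps $1,\dots,N$ into \emph{windows} of $D$ steps, and group the windows into \emph{blocks} of $R$ consecutive windows. A \emph{schedule} is a nondecreasing sequence of admissible weights, one for each window. Given a schedule, write $w_k,M_k,U_k,G_k$ for the objects of the window containing step $k$, with $w_{N+1}=w_N$. The \emph{walk} starts at $x_1=0$ and follows
\[
y_k=G_k(x_k)+\sqrt{2\tau}\,M_k^{-1}A^\top\diag(w_k)^{1/2}g_k,\qquad x_{k+1}=\Pi_{k+1}\big(M_{k+1}^{-1}M_ky_k\big).
\]
Here the $g_k\sim N(0,I_m)$ are independent, and $\Pi_k$ is the radial projection onto $\mathcal B_{w_k}$. Let $\bar s_{ij}$ be the average of $s_i(x_k)$ over window $j$.

\begin{algorithm}[t]
\caption{Sampling from a symmetric polytope}\label{alg:sample}
Compute $w^{(0)}$ deterministically, and set $w^{(1)}=w^{(0)}$\;
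\For{$j=1,\dots,N/D$}{
 Run a fresh \emph{pilot} walk through window $j$, with weights $w^{(1)},\dots,w^{(j)}$\;
 Form $w^{(j+1)}$ by doubling $w^{(j)}$ on $T_j=\{i:\bar s_{ij}>\eps\}$\;
 If $w^{(j+1)}$ is not admissible (an \emph{overflow}), reset it to $w^{(j)}$\;
}
Run a fresh \emph{final} walk, and let $\bar x$ be the average of $x_k$ over a uniformly random block\;
$Z'=(\bar x+\xi)/(1+9\eps)$, where $\xi\sim N(0,\frac{\eps^2}LM_0^{-1})$\;
\Return $Z=Z'$ if $Z'\in P$, and otherwise restart\;
\end{algorithm}

We analyze the exact walks. Section \ref{sec:runtime} shows that the computed values of $\bar s_{ij}$ can be kept within $\eps/2$ of the exact ones, and the computed $\bar x$ within $\eps^2/L$ in the $M_0$-norm. The proofs allow for these errors.

\subsection{Approximation Guarantee}

\begin{lemma}[Properties of the potential]\label{lem:pot}
Let $w$ be admissible, and let $x,x'\in\mathcal B_w$, $y\in(1-2\eps)P$ and $i\in[m]$. Then:
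\begin{enumerate}
\item[(a)] $|a_i^\top x|\le e^\eps(1+s_i(x))$ and $\sum_iw_is_i(x)^2\le2U_w(x)/K$.
\item[(b)] $\|G_w(x)-G_w(x')\|_M^2\le\|x-x'\|_M^2-\frac\eps{40L^3}(s_i(x)-s_i(x'))^2$.
\item[(c)] $\|x\|_M^2-\|G_w(x)\|_M^2\ge\max\{\|G_w(x)-x\|_M^2,\ \tau(U_w(x)-\eps)\}$.
\item[(d)] $\|G_w(x)-y\|_M^2\le\|x-y\|_M^2+2\tau\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $w$ and write $\lambda=\lambda(x)$. Multiplying \eqref{eq:opt} by $\lambda_i$ and summing gives
\begin{equation}\label{eq:sum}
\sum_ic_i\lambda_i^{1-\alpha}=\|\lambda\|_1+K\Tr S^{2L}.
\end{equation}

\emph{Bounds on the maximizer.} On $\mathcal B_w$ we have $c_i\le5n$. If $c_i\le1$, then $\lambda_i\le1$ by \eqref{eq:opt}. If $c_i>1$, then $\|\tilde a_i\|_2^2\ge1/(8n)$, so $\lambda_i\le8nK\|S\|$. Thus if $\|S\|\ge1$, then \eqref{eq:sum} gives $\|S\|^{2L-1}\le40mn^2$. Using \eqref{eq:opt} for the lower bound, we conclude that
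\begin{equation}\label{eq:range}
\|S\|\le2,\qquad(\eps4^{-L})^{1/\alpha}\le\lambda_i\le16nK\le e^L.
\end{equation}

\emph{Part (a).} By H\"older's inequality, $\tilde a_i^\top S^{2L-1}\tilde a_i\le s_i^{2-1/L}\le s_i+s_i^2$. So \eqref{eq:opt} and \eqref{eq:range} give $(a_i^\top x)^2\le e^\eps(1+s_i)^2$. Since $\sum_iw_i\tilde a_i\tilde a_i^\top=I$, we have $\sum_iw_is_i^2=\Tr S^{2L}$. Substituting \eqref{eq:sum} into \eqref{eq:U} shows that this is at most $2U(x)/K$.

\emph{The Hessian.} Move $x$ along a line, and denote derivatives by dots. Put $u_i=a_i^\top x$, $\mu_i=\lambda_i^{1-\alpha}$ and $\ell_i=\dot\lambda_i/\lambda_i$. Then $\dot U=\frac2{1-\alpha}\sum_i\mu_iu_i\dot u_i$, and so
\[
\ddot U=\frac2{1-\alpha}\sum_i\mu_i\dot u_i^2+J,\qquad J:=2\sum_i\mu_i\ell_iu_i\dot u_i.
\]
Differentiate \eqref{eq:opt}, multiply by $\dot\lambda_i$ and sum. This gives
\[
J=\alpha\sum_i\mu_ic_i\ell_i^2+\nabla^2\Phi[\dot\lambda,\dot\lambda].
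\]
Both terms are nonnegative and $u_i^2\le c_i$. Cauchy--Schwarz therefore gives $J^2\le\frac{4J}\alpha\sum_i\mu_i\dot u_i^2$. Hence
\[
\nabla^2\Phi[\dot\lambda,\dot\lambda]\le\ddot U\le\frac8\alpha\sum_i\mu_i\dot u_i^2.
\]
Considering $\lambda_i\ge m^{-2}$ and $\lambda_i<m^{-2}$ separately shows that $\mu_i\le2\lambda_i+1/m$. With \eqref{eq:range}, we get $\sum_i\mu_i\tilde a_i\tilde a_i^\top\preceq5KI$. Thus $\nabla^2U\preceq M/\tau$ on $\mathcal B_w$.

For the lower bound, work in an eigenbasis of $S$, with eigenvalues $\sigma_j\ge0$. The $(j,k)$ entry of the derivative of $S^p$ is $\dot S_{jk}\sum_{a+b=p-1}\sigma_j^a\sigma_k^b$. Using this with $p=2L-1$ and with $p=L$,
\[
\nabla^2\Phi[\dot\lambda,\dot\lambda]\ge K\sum_{j,k}\max(\sigma_j,\sigma_k)^{2L-2}\dot S_{jk}^2\ge\frac K{L^2}\big\|(S^L)^{\textstyle\cdot}\big\|_F^2.
\]
Let $H$ be the average of $\nabla^2U$ on the segment from $x'$ to $x$, and let $d=x-x'$. Integrating the two bounds gives $0\preceq H\preceq M/\tau$ and
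\begin{equation}\label{eq:gain}
d^\top Hd\ge\frac K{L^2}\big(s_i(x)-s_i(x')\big)^2.
\end{equation}

\emph{Part (b).} We have $G(x)-G(x')=d-\tau M^{-1}Hd$ and $\|\tau M^{-1}Hd\|_M^2\le\tau d^\top Hd$. Therefore $\|G(x)-G(x')\|_M^2\le\|d\|_M^2-\tau d^\top Hd$. Now use \eqref{eq:gain} and $\tau K=\eps/(40L)$.

\emph{Parts (c) and (d).} We have $c_i(y)\le1-\eps$. Dropping the trace term in \eqref{eq:U} gives $U(y)\le\sum_ic_i(y)^{1/\alpha}\le me^{-L}\le\eps$. In particular $U(0)\le\eps$.

For (c), take $x'=0$ in the proof of (b). Then $G(0)=0$ and $d^\top Hd=x^\top\nabla U(x)\ge U(x)-\eps$.

By (c), $G(x)\in\mathcal B_w$. So smoothness gives $0\le U(G(x))\le U(x)-\frac\tau2\|\nabla U(x)\|_{M^{-1}}^2$. By convexity,
\[
\|G(x)-y\|_M^2\le\|x-y\|_M^2-2\tau(U(x)-U(y))+\tau^2\|\nabla U(x)\|_{M^{-1}}^2\le\|x-y\|_M^2+2\tau\eps.\qedhere
\]
\end{proof}

Next we record the effect of a change of metric. Let $M'\succeq M$ and $x^+=M'^{-1}Mx$. The quadratic $y\mapsto\|y-x\|_M^2+\|y\|_{M'-M}^2$ has Hessian $2M'$ and is minimized at $x^+$. So for all $y$,
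\begin{equation}\label{eq:metric}
\|x^+-y\|_{M'}^2+\|x^+-x\|_M^2\le\|x-y\|_M^2+\|y\|_{M'-M}^2.
\end{equation}
Taking $y=0$ shows that the linear map $x\mapsto x^+$ is nonexpansive from the $M$-norm to the $M'$-norm.

\begin{lemma}[Energy and entropy]\label{lem:energy}
For every fixed schedule, $\sum_k\E U_k(x_k)\le3Nn$ and $h(Z')\ge\log\vol(P)-O(\eps n)$.
\end{lemma}
\begin{proof}
A step consists of four moves: gradient, noise, change of metric and projection. Follow the squared norm of the point in the current metric. The noise moves raise its expectation by $2\tau Nn$ in total. Each of the other moves lowers it by at least the squared $M_0$-length of that move, by Lemma \ref{lem:pot}(c), by \eqref{eq:metric} with $y=0$, and because $0\in\mathcal B_w$. So the expected decreases add up to at most $2\tau Nn$, and Lemma \ref{lem:pot}(c) gives the first claim.

It also follows that the expected squared $M_0$-lengths of all the moves add up to at most $4\tau Nn$. A block contains $4RD$ moves. By Cauchy--Schwarz, for a uniformly random block and step $k$ in it,
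\begin{equation}\label{eq:close}
\E\|\bar x-y_k\|_{M_0}^2=O(\tau(RD)^2n)=O(\eps^3n/L).
\end{equation}
The same bound holds for the computed $\bar x$.

Let $\nu$ be uniform on $(1-2\eps)P$. Lemma \ref{lem:pot}(d), Lemma \ref{lem:heat} and \eqref{eq:metric} give
\[
\mathcal W_{M_{k+1}}^2(x_{k+1},\nu)\le\mathcal W_{M_k}^2(x_k,\nu)+2\tau\big(\eps+h(y_k)-h(\nu)\big)+\|w_{k+1}-w_k\|_1.
\]
The initial squared distance and the weight increments add up to at most $4n$. Since $\tau N=1/\eps$, summing gives $\frac1N\sum_kh(y_k)\ge\log\vol(P)-O(\eps n)$.

Now fix a block and a step $k$ in it. Lemma \ref{lem:heat}, with the law of $y_k$ in place of $\nu$, gives
\[
h(\bar x+\xi)\ge h(y_k)-\frac L{\eps^2}\E\|\bar x-y_k\|_{M_0}^2.
\]
Average over the block and $k$, and use \eqref{eq:close} and concavity of entropy. The final rescaling costs at most $9\eps n$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:lip}
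For every fixed schedule, except with negligible probability, $|a_i^\top x_k|\le B$ and $|\bar s_{ij}-\E\bar s_{ij}|\le\eps$ for all $i,j,k$.
\end{lemma}
\begin{proof}
Fix $i$, and run the walk with two noise sequences $g$ and $g'$. Put
\[
\Delta_k=\|x_k-x_k'\|_{M_k},\qquad\rho_k^2=\frac\eps{40L^3}\big(s_i(x_k)-s_i(x_k')\big)^2.
\]
The change of metric and the projection are nonexpansive. So Lemma \ref{lem:pot}(b) gives
\[
\Delta_{k+1}\le\sqrt{\Delta_k^2-\rho_k^2}+\sqrt{2\tau}\,\|g_k-g_k'\|_2.
\]
By the triangle inequality, the quantity $(\Delta_k^2+\sum_{l<k}\rho_l^2)^{1/2}$ grows by at most $\sqrt{2\tau}\|g_k-g_k'\|_2$ in step $k$. Hence for all $k\le N+1$,
\[
\Delta_k^2+\sum_{l<k}\rho_l^2\le2\tau N\|g-g'\|_2^2=\frac2\eps\|g-g'\|_2^2.
\]
So $a_i^\top x_k$ is a $\sqrt{2/\eps}$-Lipschitz function of $g$. It is odd, so its mean is zero. Likewise $\bar s_{ij}$ has squared Lipschitz constant at most $80L^3/(\eps^2D)\le\eps^2/L$. Gaussian concentration and a union bound finish the proof.
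\end{proof}

\begin{lemma}[Feasibility]\label{lem:feas}
We have $\Pr[Z'\notin P]=O(\eps/L^4)$.
\end{lemma}
\begin{proof}
Each $i\in T_j$ has exact value $\bar s_{ij}\ge\eps/2$ in pilot $j$. By Lemma \ref{lem:pot}(a),
\[
\sum_{i\in T_j}w_i^{(j)}\le\frac4{\eps^2}\sum_iw_i^{(j)}\bar s_{ij}^2\le\frac8{\eps^2KD}\sum_{k\in\text{window }j}U_k(x_k).
\]
Condition on the earlier pilots. The expectation of the last sum is then the same as for a fresh walk with the completed schedule, because window $j$ depends only on $w^{(1)},\dots,w^{(j)}$. By Lemma \ref{lem:energy}, these conditional expectations add up to at most $3Nn$. So the total attempted increase of the weights has expectation at most $24Nn/(\eps^2KD)=O(\eps n/L^4)$. By Markov's inequality, an overflow occurs with probability $O(\eps/L^4)$.

Suppose that there is no overflow, and that the conclusion of Lemma \ref{lem:lip} holds for every pilot and for the final walk. Fix $i$. It belongs to $T_j$ for at most $\log_2(4m)\le L$ values of $j$. For any other $j$, the exact value of $\bar s_{ij}$ in pilot $j$ is at most $3\eps/2$. Given $w^{(1)},\dots,w^{(j)}$, its values in that pilot and in the final walk have the same mean. So $\bar s_{ij}\le4\eps$ in the final walk.

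Use Lemma \ref{lem:pot}(a) in these windows, and the bound $B$ in the others. In every block,
\[
|a_i^\top\bar x|\le e^\eps(1+4\eps)+BL/R\le1+7\eps.
\]
The computational error adds at most $\eps$. So does $a_i^\top\xi$, for all $i$, except with negligible probability. Hence $Z'\in P$.
\end{proof}

\begin{theorem}[Approximation guarantee]\label{thm:kl}
The output of Algorithm \ref{alg:sample} lies in $P$ and satisfies
\[
\mathrm{KL}(\mathrm{law}(Z)\,\|\,\mathrm{Unif}(P))=\log\vol(P)-h(Z)=O(\eps n).
\]
\end{theorem}
\begin{proof}
The law of $Z$ is that of $Z'$ given $Z'\in P$. Let $\zeta=\Pr[Z'\notin P]=O(\eps/L^4)$. Its binary entropy is $O(\eps)$, so
\[
h(Z')\le O(\eps)+(1-\zeta)h(Z)+\zeta\,h(Z'\mid Z'\notin P).
\]
By \eqref{eq:gibbs}, $h(Z'\mid Z'\notin P)\le\log\int_{\R^n}e^{-q}+\E[q(Z')\mid Z'\notin P]$. The estimate of $f(L)$ in Lemma \ref{lem:slope} shows that $\log\int_{\R^n}e^{-q}\le\log\vol(P)+O(nL)$. Also $q(Z')\le O(n)+\|\xi\|_{M_0}^2$, so $\zeta\E[q(Z')\mid Z'\notin P]=O(\eps n)$. Therefore
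\[
h(Z')\le(1-\zeta)h(Z)+\zeta\log\vol(P)+O(\eps n).
\]
By concavity of entropy, the lower bound on $h(Z')$ in Lemma \ref{lem:energy} remains true after averaging over the schedule. The claim follows.
\end{proof}

\subsection{Runtime analysis}\label{sec:runtime}

It remains to solve \eqref{eq:U} to high precision.

\begin{lemma}\label{lem:inner}
For $x\in\mathcal B_w$ and $\beta\in(0,1/2)$, every coordinate of $\lambda(x)$ can be found to relative error $\beta$ with $\poly(L/\eps)\log(1/\beta)$ evaluations of $\nabla\Phi$.
\end{lemma}
\begin{proof}
Let $\psi(\lambda)=-\frac1{1-\alpha}\sum_ic_i\lambda_i^{1-\alpha}$, and let $\mathcal D$ be its Bregman divergence. The point $\lambda^*=\lambda(x)$ minimizes $\mathcal F=\Phi+\psi$. Let $\theta=1/(CL)$ for a large constant $C$, and let $\eta=\alpha\theta$. Starting from $\lambda=\mathbf 1$, iterate
\[
r_i=\frac{\partial_i\Phi(\lambda)}{c_i\lambda_i^{-\alpha}},\qquad d_i=\min(r_i,2)-1\in[-1,1],\qquad\lambda_i^+=\lambda_i(1+\eta d_i)^{-1/\alpha}.
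\]
Put $\kappa_i=c_i\lambda_i^{1-\alpha}$ and $\Gamma=\sum_i\kappa_i(r_i-1)d_i\ge\sum_i\kappa_id_i^2$.

We first show that $\mathcal F$ decreases. Apply Lemma \ref{lem:trace} to the trace term of $\Phi$, and Bernoulli's inequality to its linear term. Then Taylor expansion gives
\begin{align*}
\Phi(\lambda^+)-\Phi(\lambda)&\le\sum_i\kappa_ir_i\frac{(\lambda_i^+/\lambda_i)^{2L}-1}{2L}\le\sum_i\kappa_ir_i\big(-\theta d_i+O(L\theta^2d_i^2)\big),\\
\psi(\lambda^+)-\psi(\lambda)&\le\sum_i\kappa_i\big(\theta d_i+O(\theta^2d_i^2)\big).
\end{align*}
Since $(r_i+1)d_i^2\le3(r_i-1)d_i$, we get $\mathcal F(\lambda)-\mathcal F(\lambda^+)\ge\theta\Gamma/2$.

Now let $\Psi(\lambda)=\mathcal F(\lambda)-\mathcal F(\lambda^*)+\mathcal D(\lambda^*,\lambda)$. Convexity of $\Phi$ gives $\Psi(\lambda)\le\langle\nabla\mathcal F(\lambda),\lambda-\lambda^*\rangle$. Let $v_i=c_i\lambda_i^{-\alpha}d_i$ be the truncated gradient. Then $\nabla\mathcal F(\lambda)-v\ge0$ and $\langle\nabla\mathcal F(\lambda)-v,\lambda\rangle\le\Gamma$. Hence
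\[
\Psi(\lambda)\le\langle v,\lambda-\lambda^*\rangle+\Gamma.
\]
The update says that $\nabla\psi(\lambda^+)=\nabla\psi(\lambda)-\eta v$. So the three point identity gives
\[
\eta\langle v,\lambda-\lambda^*\rangle=\mathcal D(\lambda^*,\lambda)-\mathcal D(\lambda^*,\lambda^+)+\mathcal D(\lambda,\lambda^+),
\]
and $\mathcal D(\lambda,\lambda^+)\le\eta\langle v,\lambda-\lambda^+\rangle\le\eta\Gamma$. Moreover $2\eta\Gamma\le\theta\Gamma/2\le\mathcal F(\lambda)-\mathcal F(\lambda^+)$. Together these bounds yield $\Psi(\lambda^+)\le(1-\eta)\Psi(\lambda)$.

By \eqref{eq:range}, $\Psi(\mathbf 1)\le e^{\poly(L/\eps)}$. Finally,
\[
\mathcal D(\lambda^*,\lambda)=\sum_ic_i(\lambda_i^*)^{1-\alpha}\int_1^{\lambda_i/\lambda_i^*}\alpha s^{-\alpha-1}(s-1)\,ds.
\]
By \eqref{eq:range} again, a coordinate with relative error above $\beta$ contributes at least $\beta^2e^{-\poly(L/\eps)}$ to this sum. The iteration bound follows.
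\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The vectors $\nabla\Phi(\lambda)$ and $(s_i^2)_i$ are given by quadratic forms $a_i^\top(M^{-1}A^\top\diag(\lambda)A/K)^pM^{-1}a_i$ with $p\le2L$. All $m$ of these can be evaluated in time $\tilde O(mn^{\omega-1})$. The gradient is $\nabla U_w(x)=\frac2{1-\alpha}\sum_i\lambda_i^{1-\alpha}(a_i^\top x)a_i$.

Use Lemma \ref{lem:inner} with $\beta=e^{-L^2}$. By \eqref{eq:range}, each step and each $s_i$ is then computed with negligible error. The exact steps are nonexpansive, so errors accumulate only additively. Also $s_i$ is $\poly(L/\eps)$-Lipschitz by Lemma \ref{lem:pot}(b). This gives the precision assumed above.

One attempt runs $N/D+1$ walks of at most $N=\poly(L/\eps)$ steps each. By Lemma \ref{lem:feas}, the expected number of attempts is at most $2$. So the expected time is $mn^{\omega-1}\poly(\eps^{-1}\log m)$, and Theorem \ref{thm:kl} gives the guarantee.
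\end{proof}

\end{document}
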